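# A Hierarchical Aggregation Approach for Minimax Decentralized Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax rate of decentralized stochastic optimization with convex Lipschitz local losses on every connected network of $N$ devices, up to a factor $O(\log^3 N)$. The rate is attained by a new method, BallFed, which divides the network into sets of varying radii, aggregates gradients inside the sets, and aggregates models across them. It is governed by the growth of the balls around each device and by the distances between devices, both averaged over the network. The analysis also covers smooth losses and a bound on data heterogeneity, and it is tight up to constants on rings and tori. On a ring with nonsmooth $G$-Lipschitz losses and gradient noise $\sigma$, the coefficient of $1/\sqrt T$ is of order $G+\sqrt{G\sigma}+\sigma/\sqrt N$. This improves the training time guaranteed by conventional methods by a factor of up to $\sqrt N$.

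## I. Introduction

Decentralized learning lets devices minimize the average of their losses by exchanging messages with their neighbors. Cooperation has two purposes. It reconciles losses that differ from device to device, and it averages out the noise of the stochastic gradients. Both take time when the network is wide.

Existing methods serve one purpose at the expense of the other. Methods that train locally and exchange models need little communication, but for nonsmooth losses their guarantees carry the full noise of a single device. Methods that aggregate gradients over the whole network divide the noise variance by $N$, but every update has to cross the network. The best achievable trade-off has been unknown, to our knowledge even on a ring.

In this paper, we settle this question with an idea from hierarchical federated learning. In QHetFed [1], Azimi-Abarghouyi and Fodor aggregate *gradients* within each set of devices and *models* across sets. The members of a set then share one model, and the set acts as a single device with reduced noise. In [1], the sets are given by the infrastructure. We let the algorithm choose them in a network without servers, and we prove that no algorithm can do much better.

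### A. State of the Art

Decentralized subgradient methods are analyzed in [2], [3], with rates that depend on the mixing speed of the network. For exact subgradients, [4] shows that $\Theta(1/\epsilon)$ communication rounds and $\Theta(1/\epsilon^2)$ local steps are optimal for accuracy $\epsilon$, building on [5]. Its lower bound concerns a worst-case graph with a given spectral gap.

For noisy subgradients, communication sliding [6], [7] keeps $O(1/\epsilon)$ rounds. After time $T$ on a domain of diameter $D$, its leading error term is $(G+\sigma)D/\sqrt T$. Global minibatching on a network of diameter $\Delta$ gives $(G\sqrt\Delta+\sigma/\sqrt N)D/\sqrt T$. The tension between noise averaging and communication efficiency is discussed in [7].

The closest work on a given network is [8]. For smooth nonconvex losses, it shows that aggregating over one well-chosen ball is nearly optimal with identical data, and that aggregating over the whole network is optimal with heterogeneous data. It also gives convex versions of both methods. Our results show that the second conclusion fails for convex Lipschitz losses.

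Among recent works, [9] gives near-optimal convex guarantees in terms of the spectral gap, and [10] treats limited bandwidth. The role of neighborhood sizes in noise reduction is studied in [11]. Lower bounds for identical data under general dependency graphs and under intermittent communication appear in [12] and [13], respectively.

### B. Contributions

*Learning Approach:* BallFed combines the two aggregation levels of [1] with a primal-dual drift correction. Each set has its own radius and its own communication period. The updates draw on sliding [6], accelerated averaging [14], [15], and optimistic steps [16]. Different periods for different agents were used in [17].

*System Optimization:* We construct a partition whose cost is within a constant factor of what the devices would pay if each could use its own best ball. The radius rule resembles that of [18] for facility location.

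*Minimax Analysis:* We prove a lower bound for all randomized algorithms. It matches the upper bound up to $O(\log^3N)$ on every network when the losses are only assumed Lipschitz, or Lipschitz and smooth. On vertex-transitive networks, it matches for every level of data heterogeneity.

*Insights:* For nonsmooth losses, the topology affects the leading term of the optimal rate, however long the training lasts. On an $m$-dimensional torus, this term contains $G^{m/(m+1)}\sigma^{1/(m+1)}$.

## II. Proposed Hierarchical Scheme

Aggregating gradients over a larger set reduces the noise but slows down the updates. Aggregating models does not interrupt the updates, so it can span the network. BallFed uses the first operation against noise and the second against heterogeneity.

### A. Learning Algorithm

Consider a connected undirected graph on a set $\mathcal V$ of $N\ge2$ devices, with a positive integer latency on each edge. Let $\rho(u,v)$ be the shortest-path latency and $\Delta=\max_{u,v}\rho(u,v)$. Write $\mathcal B(v,r)=\{u:\rho(u,v)\le r\}$ and $V_v(r)=|\mathcal B(v,r)|$.

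Device $v$ holds a convex loss $F_v$ on $\mathbb R^d$. The goal is to minimize
$$F(w)=\frac1N\sum_vF_v(w)$$
over a closed convex set $\mathcal W$ of diameter at most $D$. Let $w^*$ be a minimizer and $F^*=F(w^*)$.

In each step $t=1,\dots,T$, each device may query one stochastic subgradient of its own loss at a point of $\mathcal W$. We write
$$(u,t')\prec(v,t)\quad\text{if}\quad t'+\rho(u,v)<t .$$
The query $(v,t)$ may depend on shared random bits and on the answers to all queries $(u,t')\prec(v,t)$. Every device outputs a point of $\mathcal W$ at step $T+1$ under the same rule. As in [8], message sizes and arithmetic are not charged.

**Sets.** The devices are partitioned into sets $\mathcal C^l$ of sizes $N_l$. Put $p_l=N_l/N$ and $F^l=N_l^{-1}\sum_{v\in\mathcal C^l}F_v$. Set $l$ has a head $c_l$ and a scale $r_l\in\{1,2,4,\dots\}$ with $r_l<2\Delta$. All its members lie within distance $4r_l$ of $c_l$.

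In a *gradient aggregation* at $w$ with batch size $b$, the head sends out $w$, each member makes $b$ queries there, and the head averages the answers. This takes at most $8r_l+b$ steps.

**Timing.** One device $o$ acts as coordinator. The main phase lasts $H$ steps, where $H$ is the power of two in $(T/4,T/2]$. Let $h_l$ be the smallest power of two that is at least $\max\{4\rho(c_l,o),32r_l\}$. For set $l$, the main phase is divided into $R_l=H/h_l$ inter-set iterations of $h_l$ steps each.

**Weights.** When the main phase is divided into $n$ equal parts, part $i$ has weight $a_i^n=(2i-1)/n^2$. These weights sum to one, and the weight of a part is the sum of the weights of its subparts. We write $\beta_k=a_k^{R_l}$, dropping the index $l$ when it is clear.

All model sequences equal a fixed $w_0\in\mathcal W$ at nonpositive indices. For a sequence $z$, the $i$-th *query point* is
$$\tilde z_i=\frac1{i^2}\sum_{j=1}^i(2j-1)\,z_{\min\{j,i-2\}}\in\mathcal W. \tag{1}$$

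**Coordinator.** The coordinator holds a vector $y_k^l$ for the current iteration $k$ of each set. At step $t$ of the main phase, with $k=\lceil t/h_l\rceil$ in the $l$-th term, it computes
$$x_t=\arg\min_{x\in\mathcal W}\sum_lp_l\Big(\langle y_k^l,x\rangle+\frac{\Lambda_l}{2\beta_k}\|x-\hat x^l_{k-1}\|^2\Big). \tag{2}$$
Here $\hat x_k^l=\beta_k^{-1}\sum_t a_t^Hx_t$, with the sum over the steps of iteration $k$. Let $\bar x=\sum_{t=1}^H a_t^Hx_t$. The vectors $y_k^l$ are produced in one of two ways, according to the type of the set.

**Model sets.** A model set performs $\tau_l=h_l/(32r_l)$ intra-set iterations in each inter-set iteration, so $n_l=\tau_lR_l$ in total. It receives $y_k$ at the beginning of iteration $k$. For $i=(k-1)\tau_l+1,\dots,k\tau_l$, it aggregates a gradient $g_i$ at $\tilde z_i$ with batch size $r_l$. With $a_i=a_i^{n_l}$, the head then computes
$$z_i=\arg\min_{z\in\mathcal W}\Big(a_i\langle g_i-y_k,z\rangle+\frac{a_i\Lambda_l}{2\beta_k}\|z-\hat z_{k-1}\|^2+\frac{M_l}2\|z-z_{i-1}\|^2\Big). \tag{3}$$
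The head uploads the model $\hat z_k=\beta_k^{-1}\sum_ia_iz_i$, with the sum over these $\tau_l$ indices. The coordinator uses
$$d_k=\hat x_k-\hat z_k,\qquad y_k=\eta_l\Big(\sum_{j=1}^{k-1}\beta_jd_j+\beta_kd_{k-1}\Big), \tag{4}$$
where $d_0=0$. The final model of the set is $w^l=\sum_k\beta_k\hat z_k$.

**Direct sets.** If the losses are smooth enough, a set may simply forward its gradients. Then $y_k$ is the aggregated gradient, with batch size $h_l/32$, at the query point (1) of the sequence $\hat x^l$. This point depends only on $\hat x_j^l$ with $j\le k-2$, so $y_k$ is computed during iteration $k-1$. A preliminary iteration provides $y_1$. For a direct set, put $n_l=R_l$ and $w^l=\bar x$.

**Algorithm 1: BallFed**

1. Compute $y_1^l$ for every direct set.
2. For $H$ steps, run the following in parallel:
   - the coordinator applies (2);
   - each model set applies (3), and the coordinator applies (4) to its uploads;
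   - each direct set aggregates its next gradient.
3. The coordinator broadcasts the aggregated model $\hat w=\sum_lp_lw^l$.

### B. Convergence Analysis

Let $\nabla F_v$ be a fixed selection of subgradients. Let $\nabla F^l$ and $\nabla F$ be the corresponding averages.

**Assumption 1 (Regularity):** For all $v$ and all $w,w'\in\mathcal W$,
$$\|\nabla F_v(w)\|\le G,\qquad\|\nabla F_v(w)-\nabla F_v(w')\|\le L\|w-w'\|.$$
Here $G,L\in(0,\infty]$, and at least one is finite. The nonsmooth case is $L=\infty$.

**Assumption 2 (Data Heterogeneity):** For all $v$ and all $w\in\mathcal W$, we have $\|\nabla F_v(w)-\nabla F(w)\|\le\zeta$, where $0<\zeta\le2G$. This is the heterogeneity measure used in [1]. The choice $\zeta=2G$ adds no restriction.

**Assumption 3 (Gradient Noise):** Given the past, the answers in one step are independent across devices. The answer of device $v$ at $w$ has mean $\nabla F_v(w)$ and variance at most $\sigma^2$.

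Throughout, we take $T\ge256\Delta$ and $\sigma\le G\sqrt{NT}$. The first condition lets messages cross the network. The second excludes noise so large that the trivial bound $GD$ is optimal. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Define $s=\sigma D/\sqrt T$ and
$$\psi(r)=\min\Big\{GD\sqrt{\frac rT},\ \frac{LD^2r^2}{T^2}\Big\},\qquad\chi(r)=\min\Big\{\frac{\zeta Dr}T,\ \frac{LD^2r^2}{T^2}\Big\}.$$
Both functions are increasing. For $\lambda\ge1$, they satisfy
$$\sqrt\lambda\,\psi(r)\le\psi(\lambda r)\le\lambda^2\psi(r),\qquad\chi(\lambda r)\le\lambda^2\chi(r). \tag{5}$$

**Theorem 1.** *Let*
$$\omega_l=\psi(T/n_l)+\sigma D\sqrt{\frac{32}{N_lH}},\qquad M_l=\frac{128\,\omega_l}{D^2}.$$
*If $LD\le\zeta R_l$, let set $l$ be direct, with $\Lambda_l=M_l$. Otherwise, let it be a model set, with $\eta_l=\zeta R_l/D$ and $\Lambda_l=8\zeta/(DR_l)$. Then BallFed finishes within $T$ steps, and*
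$$\mathbb E\{F(\hat w)\}-F^*\lesssim\sum_lp_l\Big(\psi(r_l)+\frac s{\sqrt{N_l}}\Big)+\frac1N\sum_v\chi(\rho(v,o)). \tag{6}$$

*Proof:* See Appendix A. ∎

*Remark 1:* The three terms in (6) are the costs of slow updates, of the noise left after gradient aggregation, and of reconciling different losses. The heterogeneity $\zeta$ enters only the last term, which decays at least as fast as $1/T$.

*Remark 2:* For nonsmooth losses, all sets are model sets.

## III. System Optimization

We now choose the partition. If device $v$ could use any ball around itself, its cost in the first sum of (6) would be of order
$$e_v=\min_{r\ge1}\Big(\psi(r)+\frac s{\sqrt{V_v(r)}}\Big).$$
These balls overlap and may have very different radii. The next construction turns them into a partition.

Let $r_{\max}$ be the smallest power of two that is at least $\Delta$. Let $r(v)$ be the smallest $r\in\{1,2,4,\dots,r_{\max}\}$ such that
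$$s^2\le\psi(r)^2V_v(r), \tag{7}$$
and let $r(v)=r_{\max}$ if there is none. For each scale $r$, consider the devices with $r(v)=r$. Choose as heads a maximal subset of them with pairwise distances larger than $4r$. Attach each remaining device of this scale to one of these heads within distance $4r$.

**Lemma 1.** *This partition satisfies*
$$\sum_l\big(N_l\psi(r_l)+s\sqrt{N_l}\big)\le19\sum_ve_v.$$

*Proof:* Put $\psi_v=\psi(r(v))$. We first show that $\psi_v\le4e_v$. For $r\ge r(v)/2$, (5) gives $\psi(r)\ge\psi_v/4$. For $1\le r<r(v)/2$, the failure of (7) at $r(v)/2$ gives $s/\sqrt{V_v(r)}>\psi(r(v)/2)\ge\psi_v/4$.

At most one set has scale $r_{\max}$. For that set, $s\sqrt{N_l}\le s\sqrt N\le\sum_ve_v$.

Now let $c$ be a head of scale $r<r_{\max}$, and start from $u=c$. While $\mathcal B(u,r(u))$ contains a device of smaller scale, replace $u$ by that device. The scale at least halves at each move. The process therefore stops at a ball $\mathcal B(u,r(u))\subseteq\mathcal B(c,2r)$ whose devices all have scale at least $r(u)$. Since $r(u)\le r<r_{\max}$, device $u$ satisfies (7) at $r(u)$. Hence
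$$s^2\le\psi(r(u))^2V_u(r(u))\le\sum_{v\in\mathcal B(c,2r)}\min\{\psi_v,\psi(r)\}^2.$$
For heads of the same scale, the balls $\mathcal B(c,2r)$ are disjoint. Summing over the heads and then over the scales, and using (5),
$$\sum_{l:\,r_l<r_{\max}}\frac{s^2}{\psi(r_l)}\le\sum_v\sum_r\frac{\min\{\psi_v,\psi(r)\}^2}{\psi(r)}\le\sum_v\psi_v\sum_{j\in\mathbb Z}2^{-|j|/2}\le6\sum_v\psi_v.$$
For these sets, apply $s\sqrt{N_l}\le N_l\psi(r_l)/2+s^2/(2\psi(r_l))$. Since $\sum_lN_l\psi(r_l)=\sum_v\psi_v$, the sum in the lemma is at most $\frac92\sum_v\psi_v+\sum_ve_v\le19\sum_ve_v$. ∎

**Corollary 1.** *With this partition, and with $o$ minimizing $\sum_v\chi(\rho(v,o))$, BallFed achieves*
$$\mathbb E\{F(\hat w)\}-F^*\lesssim\Phi:=\frac1N\sum_ve_v+\frac1{N^2}\sum_{u,v}\chi(\rho(u,v)). \tag{8}$$

*Proof:* Insert Lemma 1 in (6), and bound the minimum over $o$ by the average. ∎

## IV. Minimax Optimality

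Fix the network, $T$, and the parameters $D,G,L,\zeta,\sigma$. For each $d$ and $\mathcal W$, consider the smallest expected optimality gap that an algorithm can guarantee at every device, over all losses and oracles satisfying Assumptions 1–3. Let $\mathcal E$ be the supremum of this quantity over $d$ and $\mathcal W$. Corollary 1 gives $\mathcal E\lesssim\Phi$.

**Theorem 2.** *On every connected network, the following hold.*

*i) If $\zeta\ge G$, and in particular if the heterogeneity is unrestricted, then*
$$\frac{\Phi}{\log^3(2N)}\lesssim\mathcal E\lesssim\Phi. \tag{9}$$

*ii) For every $\zeta$, the lower bound in (9) holds with $\min_ve_v$ in place of $N^{-1}\sum_ve_v$. In particular, (9) holds for every $\zeta$ on vertex-transitive networks.*

*Proof:* See Appendix B. ∎

*Remark 3:* For nonsmooth losses and unrestricted heterogeneity,
$$\Phi\asymp\frac D{\sqrt T}\cdot\frac1N\sum_v\min_{r\ge1}\Big(G\sqrt r+\frac\sigma{\sqrt{V_v(r)}}\Big)+\frac{GD\bar\rho}T,$$
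where $\bar\rho$ is the average distance between two devices. The local growth of the network determines the leading term. The average distance enters only at order $1/T$.

*Remark 4:* Theorem 2 does not determine $\mathcal E$ when $\zeta\ll G$ and the values $e_v$ are very unequal. The formula must change in that regime, because with identical losses it suffices to run the method of [14] on the best ball.

## V. Comparison with the Conventional Decentralized Schemes

The choices $r=1$ and $r=\Delta$ in $e_v$ recover the leading terms of communication sliding and of global minibatching. Tori show the gain from intermediate radii, and no logarithm is lost on them.

**Corollary 2.** *Consider the $m$-dimensional torus with side $n\ge8$, $N=n^m$, and unit latencies. The following hold for every $\zeta$, with constants depending only on $m$. If $L=\infty$, then*
$$\mathcal E\asymp\Big(G+G^{\frac m{m+1}}\sigma^{\frac1{m+1}}+\frac\sigma{\sqrt N}\Big)\frac D{\sqrt T}+\frac{\zeta Dn}T. \tag{10}$$
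*If $G=\infty$, then*
$$\mathcal E\asymp\frac{LD^2}{T^2}+\Big(\frac{LD^2}{T^2}\Big)^{\frac m{m+4}}\Big(\frac{\sigma D}{\sqrt T}\Big)^{\frac4{m+4}}+\frac{\sigma D}{\sqrt{NT}}+\min\Big\{\frac{\zeta Dn}T,\frac{LD^2n^2}{T^2}\Big\}. \tag{11}$$

*Proof:* See Appendix B. ∎

**Table I.** Leading terms on a ring with nonsmooth losses, up to constants.

| Scheme | Coefficient of $D/\sqrt T$ | Value at $\sigma=G\sqrt N$ |
|---|---|---|
| Communication sliding [6], [7] | $G+\sigma$ | $GN^{1/2}$ |
| Global minibatching, as in [8] | $G\sqrt N+\sigma/\sqrt N$ | $GN^{1/2}$ |
| BallFed, and the lower bound | $G+\sqrt{G\sigma}+\sigma/\sqrt N$ | $GN^{1/4}$ |

*Remark 5:* In the last column of Table I, consider an accuracy $\epsilon\le GD/\sqrt N$. Both conventional guarantees require time of order $N(GD/\epsilon)^2$. The optimal time is $\Theta(\sqrt N(GD/\epsilon)^2)$, attained with sets of $\Theta(\sigma/G)$ devices.

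*Remark 6:* By (10), the linear speedup rate $\sigma D/\sqrt{NT}$ is attainable for large $T$ if and only if $\sigma\gtrsim G\sqrt{Nn}$.

*Remark 7:* Smooth losses also show a polynomial gain. Take a ring with $L=D=\sigma=1$, $T=N^{5/4}$, and $\zeta=N^{-3/4}$. Then (11) is of order $N^{-1}$. Accelerated global minibatching guarantees $N^{-1/2}$, and the noise term of a single device is $N^{-5/8}$.

## VI. Conclusions

We determined the minimax rate of decentralized stochastic convex optimization with Lipschitz losses on every connected network, up to a polylogarithmic factor in general and up to constants on tori. It is attained by aggregating gradients within sets and models across sets, once the sets are matched to the noise level and the local growth of the network. The results concern dimension-free guarantees, known problem parameters, and unrestricted message sizes. The logarithmic gap and the case of small heterogeneity on irregular networks remain open.

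## Appendix A: Proof of Theorem 1

**Running time.** We have $h_l\le\max\{8\rho(c_l,o),32r_l\}\le64\Delta<H$, so $h_l$ divides $H$. In one inter-set iteration, the round trip between $o$ and $c_l$ takes at most $h_l/2$ steps. The aggregations take at most $9r_l\tau_l\le h_l/2$ steps in a model set, and at most $8r_l+h_l/32\le h_l/2$ steps in a direct set. With the preliminary iteration and the final broadcast, the total is at most $64\Delta+H+\Delta\le T$.

**Two elementary facts.** For a sequence $b$ in $\mathcal W$, put $J(b)=\sum_{i\ge1}\|b_i-b_{i-1}\|^2$. Summing the identity
$$2\langle b_i-b_{i-1},b_i-w^*\rangle=\|b_i-w^*\|^2-\|b_{i-1}-w^*\|^2+\|b_i-b_{i-1}\|^2$$
gives
$$\sum_i\langle b_i-b_{i-1},b_i-w^*\rangle\ge\tfrac12\big(J(b)-D^2\big). \tag{12}$$
Also, for any fixed $c$, the function $x\mapsto\langle x-c,x-w^*\rangle$ is convex, so Jensen's inequality applies to it.

**Lemma 2.** *For a model set, let $z_i$ and $g_i$ be as in (3). For a direct set, let $z_i=\hat x_i^l$ and $g_i=y_i^l$. In both cases, with $a_i=a_i^{n_l}$,*
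$$\mathbb E\{F^l(w^l)\}-F^l(w^*)\le\mathbb E\Big\{\sum_ia_i\langle g_i,z_i-w^*\rangle+\frac{M_l}2\big(J(z)+D^2\big)\Big\}. \tag{13}$$

*Proof:* Write $n=n_l$, $J=J(z)$, and $A_i=i^2/n^2$. Let $\bar z_i=A_i^{-1}\sum_{j\le i}a_jz_j$, so that $\bar z_n=w^l$. Put $\delta_i=\|z_i-z_{i-1}\|+\|z_{i-1}-z_{i-2}\|$. From (1) and the definition of the weights,
$$A_i\|\bar z_i-\tilde z_i\|\le2a_i\delta_i,\qquad\sum_i\delta_i^2\le4J,\qquad\sum_ia_i^2\le\frac2n,\qquad\frac{a_i^2}{A_i}\le\frac4{n^2}.$$

Let $\ell_i(w)=F^l(\tilde z_i)+\langle\nabla F^l(\tilde z_i),w-\tilde z_i\rangle$ and $E_i=F^l(\bar z_i)-\ell_i(\bar z_i)$. Since $\ell_i$ is affine and $\ell_i\le F^l$,
$$A_iF^l(\bar z_i)\le A_{i-1}F^l(\bar z_{i-1})+a_iF^l(w^*)+a_i\langle\nabla F^l(\tilde z_i),z_i-w^*\rangle+A_iE_i. \tag{14}$$
Convexity gives $E_i\le\langle\nabla F^l(\bar z_i)-\nabla F^l(\tilde z_i),\bar z_i-\tilde z_i\rangle$. By Assumption 1,
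$$A_iE_i\le\min\{4Ga_i\delta_i,\ 16L\delta_i^2/n^2\}.$$
The Cauchy–Schwarz inequality and $\sqrt J\le(J+D^2)/(2D)$ now give
$$\sum_iA_iE_i\le64\min\Big\{\frac G{D\sqrt n},\frac L{n^2}\Big\}(J+D^2)=\frac{64\,\psi(T/n)}{D^2}(J+D^2). \tag{15}$$

Let $\xi_i=g_i-\nabla F^l(\tilde z_i)$. For both types of set, the batch size is $H/(32n)$. Therefore $\mathbb E\|\xi_i\|^2\le\nu^2:=32n\sigma^2/(N_lH)$. The points $\tilde z_i$ and $z_{i-2}$ are determined before the queries that form $g_i$ are made, so $\mathbb E\langle\xi_i,z_{i-2}-w^*\rangle=0$. Thus
$$-\mathbb E\sum_ia_i\langle\xi_i,z_i-w^*\rangle\le\mathbb E\sum_ia_i\|\xi_i\|\delta_i\le\nu\sqrt{\frac{8\,\mathbb EJ}n}\le\frac{2\nu}{D\sqrt n}(\mathbb EJ+D^2). \tag{16}$$
Sum (14) over $i$, and insert (15) and (16). Since $\omega_l=\psi(T/n)+\nu D/\sqrt n$, this gives (13). ∎

**The coordinator.** The optimality condition of (2) is
$$\sum_lp_l\Big\langle y_k^l+\frac{\Lambda_l}{\beta_k}(x_t-\hat x^l_{k-1}),\,x_t-w^*\Big\rangle\le0.$$
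Multiply by $a_t^H$ and sum over $t$. In the $l$-th term, apply Jensen's inequality within each iteration of set $l$, and then (12). We obtain
$$\sum_lp_lY_l\le0,\qquad Y_l:=\sum_k\beta_k\langle y_k^l,\hat x_k^l-w^*\rangle+\frac{\Lambda_l}2\big(J(\hat x^l)-D^2\big). \tag{17}$$

**One set.** We claim that every set satisfies
$$\mathbb E\big\{F^l(w^l)-F^l(w^*)+\zeta\|\bar x-w^l\|\big\}\le\mathbb E\{Y_l\}+M_lD^2+9\chi(T/R_l), \tag{18}$$
with the convention $\infty\cdot0=0$. For a direct set, this follows from (13), because $w^l=\bar x$ and $\Lambda_l=M_l$.

Consider a model set. Sum the optimality conditions of (3) over $i$. Apply Jensen's inequality to the terms with $\Lambda_l$, and then apply (12) to $\hat z$ and to $z$. This gives
$$\sum_ia_i\langle g_i,z_i-w^*\rangle\le\sum_k\beta_k\langle y_k,\hat z_k-w^*\rangle+\frac{\Lambda_l}2\big(D^2-J(\hat z)\big)+\frac{M_l}2\big(D^2-J(z)\big). \tag{19}$$

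Next, put $Z_k=\sum_{j\le k}\beta_jd_j$, so that $Z_0=0$ and $Z_{R_l}=\bar x-w^l$. From (4),
$$\beta_k\langle y_k,d_k\rangle=\frac{\eta_l}2\Big(\|Z_k\|^2-\|Z_{k-1}\|^2+\beta_k^2\|d_{k-1}\|^2-\beta_k^2\|d_k-d_{k-1}\|^2\Big).$$
We have $\beta_k\le2/R_l$, $\Lambda_l=8\eta_l/R_l^2$, and $\sum_k\|d_k-d_{k-1}\|^2\le2J(\hat x)+2J(\hat z)$. Also, $\frac{\eta_l}2\|Z\|^2\ge\zeta\|Z\|-\zeta^2/(2\eta_l)$ for every $Z$. Summing over $k$ therefore gives
$$\sum_k\beta_k\langle y_k,d_k\rangle\ge\zeta\|\bar x-w^l\|-\frac{\zeta D}{2R_l}-\frac{\Lambda_l}2\big(J(\hat x)+J(\hat z)\big). \tag{20}$$

Substitute $\hat z_k=\hat x_k-d_k$ in (19), and combine the result with (13) and (20). The terms $J(z)$ and $J(\hat z)$ cancel. The left side of (18) is then at most
$$\mathbb E\{Y_l\}+M_lD^2+\Lambda_lD^2+\frac{\zeta D}{2R_l}.$$
For a model set, $\Lambda_lD^2=8\zeta D/R_l$ and $\zeta D/R_l=\chi(T/R_l)$. This proves (18).

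**The aggregated model.** Both $\sum_lp_l(\hat w-w^l)$ and $\sum_lp_l(\nabla F^l(\hat w)-\nabla F(\hat w))$ vanish. By convexity,
$$F(\hat w)-\sum_lp_lF^l(w^l)\le\sum_lp_l\langle\nabla F^l(\hat w),\hat w-w^l\rangle=\sum_lp_l\langle\nabla F^l(\hat w)-\nabla F(\hat w),\bar x-w^l\rangle.$$
By Assumption 2, the last sum is at most $\sum_lp_l\zeta\|\bar x-w^l\|$. Hence (17) and (18) give
$$\mathbb E\{F(\hat w)\}-F^*\le\sum_lp_l\big(128\,\omega_l+9\chi(T/R_l)\big). \tag{21}$$

The noise part of $\omega_l$ is at most $12s/\sqrt{N_l}$. Its other part is at most $\psi(128r_l)\lesssim\psi(r_l)$ for a model set, and at most $LD^2/R_l^2=\chi(T/R_l)$ for a direct set.

For every $v\in\mathcal C^l$, we have $T/R_l\le4h_l\le32\rho(v,o)+128r_l$. Since $\zeta\le2G$ and $r_l\le T$, we also have $\chi(r_l)\le2\psi(r_l)$. By (5),
$$\chi(T/R_l)\lesssim\chi(\rho(v,o))+\psi(r_l).$$
Averaging over $v\in\mathcal C^l$ and inserting the result in (21) proves (6). ∎

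## Appendix B: Proofs of Theorem 2 and Corollary 2

By rescaling, we take $\mathcal W$ to be the unit ball, so $D=2$. We fix any device $v_0$ and treat its output as the query $q_{\rm out}=(v_0,T+1)$.

The hard functions adapt the chain constructions of [5], [12], [19]. The noise follows [13], [20], and a related analysis of its propagation through a network appears in [8].

### A. Hidden Directions

Let $\theta_1,\dots,\theta_k$ be uniformly random orthonormal vectors in $\mathbb R^d$, and let $\kappa=1/(12k^{3/2})$. Let $\operatorname{prog}(w)$ be the largest $i$ with $|\langle\theta_i,w\rangle|>\kappa$, or $0$ if there is none.

In each construction, every query $q$ has an indicator $I_q\in\{0,1\}$. The indicators are determined by the oracle's coins, independently of the $\theta_i$. Define the level of $q$ by
$$P(q)=\max_{q'\prec q}\big(P(q')+I_{q'}\big),$$
where an empty maximum is $0$. We always set $I_q=0$ when $P(q)=k$. The relation $\prec$ is transitive. Hence $P(q)=j$ implies that there is a chain $q_1\prec\dots\prec q_j\prec q$ with $I_{q_i}=1$ and $P(q_i)=i-1$.

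**Lemma 3.** *Suppose that, whenever the point $w$ of a query $q$ has $\operatorname{prog}(w)\le P(q)$, the answer equals a fixed function of $w$, the coins, and $\theta_1,\dots,\theta_{P(q)+I_q}$. Let $d\ge k+4k(NT+1)/\kappa^2$. Then, with probability at least $3/4$, the output has progress at most $P(q_{\rm out})$.*

*Proof:* Condition on the coins and on the random bits of the algorithm. Consider the run in which every query is answered by its fixed function. By induction, the point $w_q$ of query $q$ in this run depends only on $\theta_1,\dots,\theta_{P(q)}$.

Given these vectors, each later $\theta_i$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathbb E\langle\theta_i,w_q\rangle^2\le1/(d-k)$. By Markov's inequality and a union bound, $\operatorname{prog}(w_q)\le P(q)$ holds for all $q$ with probability at least $3/4$. On this event, the run coincides with the true one. ∎

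A lower bound on the gap averaged over the $\theta_i$ implies the same bound for some fixed choice of them.

### B. The Cost of Noise

**Lemma 4.** *Let $\mathcal A\subseteq\mathcal V$ be nonempty, and suppose that $\mathcal A=\mathcal V$ or $\zeta\ge G$. Let $1\le r\le T$ and*
$$\Omega=\max_{v\in\mathcal A}\sum_{u\in\mathcal A}e^{-\rho(u,v)/(2r)}.$$
*Then*
$$\mathcal E\gtrsim\frac{|\mathcal A|}N\min\Big\{\psi(r),\frac s{\sqrt\Omega}\Big\},\qquad\mathcal E\gtrsim\frac{|\mathcal A|}N\psi(1),\qquad\mathcal E\gtrsim\frac s{\sqrt N}. \tag{22}$$

*Proof:* Let $f_0=0$. For $1\le j\le k$, define
$$\phi_j(w)=\max_{1\le i\le j}\big(\langle\theta_i,w\rangle-4i\kappa\big),\qquad f_j(w)=\min_{w'\in\mathbb R^d}\Big(\phi_j(w')+\frac{\|w'-w\|^2}{2\kappa}\Big).$$
As the Moreau envelope of a convex $1$-Lipschitz function, $f_j$ is convex, $1$-Lipschitz, and $(1/\kappa)$-smooth, and $\phi_j-\kappa/2\le f_j\le\phi_j$. The minimizer $w'$ is unique, lies within distance $\kappa$ of $w$, and gives $\nabla f_j(w)=(w-w')/\kappa$.

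Suppose that $\operatorname{prog}(w)\le j<k$. For $\|w'-w\|\le\kappa$ and $i>j$, we have $|\langle\theta_i,w'\rangle|\le2\kappa$. Term $j+1$ of the maximum thus dominates all later terms on this ball, so $\phi_k=\phi_{j+1}$ there. Consequently,
$$\nabla f_k(w)=\nabla f_{j+1}(w). \tag{23}$$
For such $w$, we also have $f_k(w)\ge-\kappa-4k\kappa-\kappa/2\ge-1/(2\sqrt k)$. At the point $-k^{-1/2}\sum_i\theta_i\in\mathcal W$, the value of $f_k$ is at most $-1/\sqrt k$. The gap of $f_k$ at $w$ is therefore at least $1/(2\sqrt k)$.

Set
$$p=\frac1{er\Omega},\qquad k=\lceil T/r\rceil+2\le\frac{4T}r,\qquad a=\min\{G,\ L\kappa,\ \sigma\sqrt p/2\}.$$
Let $F_v=af_k$ for $v\in\mathcal A$. All other devices have the zero loss and an exact oracle. A device in $\mathcal A$ answers a query $q$ at $w$ with
$$a\nabla f_j(w)+\frac{a\,b_q}p\big(\nabla f_k(w)-\nabla f_j(w)\big),\qquad j=\operatorname{prog}(w),$$
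where the coins $b_q$ are independent Bernoulli variables with mean $p$.

This answer is unbiased, and its variance is at most $4a^2/p\le\sigma^2$. The heterogeneity is zero if $\mathcal A=\mathcal V$, and at most $a\le G\le\zeta$ otherwise. Thus Assumptions 1–3 hold. By (23), Lemma 3 applies with $I_q=b_q$ on $\mathcal A$ and $I_q=0$ elsewhere.

If $P(q_{\rm out})=k$, there is a chain of $k$ queries in $\mathcal A$ that precedes $q_{\rm out}$ and has all its coins equal to one. We count such chains backward from $q_{\rm out}$, giving each time gap $t$ the weight $e^{-t/r}$.

For any device $v$, let $v'$ be its nearest device in $\mathcal A$. Then $\rho(u,v')\le2\rho(u,v)$ for all $u\in\mathcal A$. The total weight of one backward move from $v$ is therefore at most
$$\sum_{u\in\mathcal A}\ \sum_{t>\rho(u,v)}e^{-t/r}\le r\sum_{u\in\mathcal A}e^{-\rho(u,v)/r}\le r\Omega.$$
The gaps of a chain sum to at most $T$, so each chain has weight at least $e^{-T/r}$. Hence there are at most $e^{T/r}(r\Omega)^k$ chains, and
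$$\Pr\{P(q_{\rm out})=k\}\le e^{T/r}(pr\Omega)^k\le e^{-2}<1/4.$$
With probability at least $1/2$, the output thus has progress below $k$. It follows that $\mathcal E\ge|\mathcal A|a/(4N\sqrt k)$, which gives the first bound in (22).

For the second bound, use $p=1$, $k=T+1$, and $a=\min\{G,L\kappa\}$. The oracle is then exact, and $P(q_{\rm out})\le T<k$.

For the third bound, assume $\sigma>0$. Give all devices the loss $+aw_1$, or give all of them $-aw_1$, where $w_1$ is the first coordinate and $a=\sigma/(2\sqrt{NT})\le G$. Add Gaussian noise of variance $\sigma^2$ to the first coordinate of each answer. The two laws of the answers have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. The gap $a(1\pm w_1)$, averaged over the sign, has expectation at least $a/2$. ∎

**Lemma 5.** *For $\mathcal A$ as in Lemma 4,*
$$\mathcal E\gtrsim\frac{|\mathcal A|}{N\log^2(2N)}\min_{v\in\mathcal A}e_v.$$

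*Proof:* Put $\epsilon=\min_{v\in\mathcal A}e_v$, $\lambda=2\ln(2N)$, and $b=\epsilon/(2\lambda^2)$. It suffices to show that $\mathcal E\gtrsim b|\mathcal A|/N$.

If $b<\psi(1)$, use the second bound in (22).

If $b>\psi(T)$, then $\epsilon\le\psi(\Delta)+s/\sqrt N\le b+s/\sqrt N$. Hence $s/\sqrt N\ge\epsilon/2$, and the third bound applies.

Otherwise, choose $r\in[1,T]$ with $\psi(r)=b$. By (5), $\psi(\lambda r)\le\epsilon/2$. The definition of $e_v$ then gives $s/\sqrt{V_v(\lambda r)}\ge\epsilon/2$ for all $v\in\mathcal A$. Moreover,
$$\Omega\le\max_{v\in\mathcal A}V_v(\lambda r)+Ne^{-\lambda/2}\le2\max_{v\in\mathcal A}V_v(\lambda r). \tag{24}$$
Thus $s/\sqrt\Omega\gtrsim\epsilon$, and the first bound applies. ∎

### C. The Cost of Heterogeneity

**Lemma 6.** *Let $0<r\le T$. Suppose that $\rho(u,v)\ge r$ for all $u\in\mathcal A$ and $v\in\mathcal A'$. Then*
$$\mathcal E\gtrsim\frac{\min\{|\mathcal A|,|\mathcal A'|\}}N\,\chi(r).$$

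*Proof:* Shrink the larger set so that $|\mathcal A|=|\mathcal A'|$. Let $k=\lceil T/r\rceil+2\le4T/r$. Define
$$\pi(t)=\int_{-\infty}^t\min\Big\{1,\frac{(t'-2\kappa)_+}{\kappa}\Big\}\,dt'.$$
This function is convex, nonnegative, $1$-Lipschitz, and $(1/\kappa)$-smooth. It vanishes for $t\le2\kappa$ and satisfies $\pi(t)\ge t-3\kappa$.

Write $X_0=1/\sqrt k$ and $X_i=\langle\theta_i,w\rangle$. For $1\le i\le k$, link $i$ is the function $a\pi(X_{i-1}-X_i)$, where
$$a=\min\{\zeta/(2\sqrt k),\ L\kappa/2\}.$$
Each device in $\mathcal A$ holds the sum of the odd links. Each device in $\mathcal A'$ holds the sum of the even links. All other losses are zero, and all oracles are exact.

The links of one device involve disjoint coordinates. Its gradient therefore has norm at most $a\sqrt k\le\zeta/2\le G$ and Lipschitz constant at most $2a/\kappa\le L$. Assumptions 1–3 follow.

We have $F^*=0$, attained when all $X_i=1/\sqrt k$. If $\operatorname{prog}(w)<k$, then
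$$F(w)\ge\frac{|\mathcal A|}Na\,(X_0-X_k-3k\kappa)\ge\frac{|\mathcal A|}N\cdot\frac a{2\sqrt k}.$$

If $\operatorname{prog}(w)\le j$, the links $i\ge j+2$ have zero gradient at $w$. Lemma 3 thus applies, with $I_q=1$ exactly when the querying device holds link $P(q)+1$.

Successive level increases along a chain alternate between $\mathcal A$ and $\mathcal A'$, so they are more than $r$ steps apart. Hence $P(q_{\rm out})\le T/r+1<k$. With probability at least $3/4$, the gap is at least $|\mathcal A|a/(2N\sqrt k)\gtrsim\chi(r)|\mathcal A|/N$. ∎

**Lemma 7.** *If a fraction $\alpha>0$ of the $N^2$ ordered pairs of devices have distance at least $b>0$, then $\mathcal E\gtrsim\alpha\chi(b)/\log^2(2N)$.*

*Proof:* We use ball growing [21] with step $r=b/(4\log_2(2N))$. Let $\mathcal U$ be the set of remaining devices, initially $\mathcal V$. Pick $v\in\mathcal U$ and the smallest integer $i\ge0$ such that
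$$|\mathcal B(v,(i+1)r)\cap\mathcal U|\le2|\mathcal B(v,ir)\cap\mathcal U|.$$
Then $i\le\log_2N$. Call $\mathcal B(v,ir)\cap\mathcal U$ a core, remove $\mathcal B(v,(i+1)r)$ from $\mathcal U$, and repeat until $\mathcal U$ is empty. The cores have radius at most $b/4$, are more than $r$ apart, and together contain at least $N/2$ devices.

Suppose that every core has at most $N/4$ devices. Collect cores into $\mathcal A$ until $|\mathcal A|\ge N/8$. The other cores form a set $\mathcal A'$ with $|\mathcal A'|\ge N/8$.

Otherwise, let $\mathcal A'$ be a core with more than $N/4$ devices, and let $c$ be its center. Put $\mathcal A=\{v:\rho(v,c)\ge b/2\}$. Every pair at distance at least $b$ has an endpoint in $\mathcal A$, so $|\mathcal A|\ge\alpha N/2$. The two sets are at least $b/4\ge r$ apart.

In both cases, Lemma 6 and (5) give the claim. ∎

### D. Completion of the Proofs

*Proof of Theorem 2:* Sort the $N^2$ distances as $b_1\ge b_2\ge\cdots$. Lemma 7 gives $\chi(b_j)/N^2\lesssim\mathcal E\log^2(2N)/j$, which also holds trivially when $b_j=0$. Summing over $j$,
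$$\frac1{N^2}\sum_{u,v}\chi(\rho(u,v))\lesssim\mathcal E\log^3(2N).$$
Together with Lemma 5 for $\mathcal A=\mathcal V$, this proves part ii).

If $\zeta\ge G$, sort the values $e_v$ as $e_{(1)}\ge\dots\ge e_{(N)}$, and apply Lemma 5 to the first $j$ devices. This gives $e_{(j)}/N\lesssim\mathcal E\log^2(2N)/j$. Summing over $j$ gives $N^{-1}\sum_ve_v\lesssim\mathcal E\log^3(2N)$. With Corollary 1, this proves part i). ∎

*Proof of Corollary 2:* Constants may now depend on $m$. For $r\ge1$, the torus satisfies $V_v(r)\asymp\min\{r,n\}^m$. With $\mathcal A=\mathcal V$, the sum that defines $\Omega$ factors over the coordinates, so
$$\Omega\le\min\{1+4r,n\}^m\lesssim V_v(r).$$
Use this estimate in place of (24), with $\lambda=1$, in the proof of Lemma 5. We obtain $\mathcal E\gtrsim e_v$.

Next, take the devices whose first coordinate lies in $[0,n/4)$, and those whose first coordinate lies in $[n/2,3n/4)$. Each group has at least $N/8$ devices, and the groups are at least $n/4$ apart. Lemma 6 gives $\mathcal E\gtrsim\chi(n)$. Since $\Delta\le mn$, Corollary 1 now yields
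$$\mathcal E\asymp e_v+\chi(n)\asymp\frac s{\sqrt N}+\min_{r\ge1}\big(\psi(r)+sr^{-m/2}\big)+\chi(n).$$
If $\psi(r)=Ar^\gamma$, the minimum is of order $A+A^{m/(m+2\gamma)}s^{2\gamma/(m+2\gamma)}$. The choices $(A,\gamma)=(GD/\sqrt T,\,1/2)$ and $(A,\gamma)=(LD^2/T^2,\,2)$ give (10) and (11). ∎
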